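# Deciding Theories of Real-Valued Functions with Bounds on Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantifier-free theory of smooth real functions, which evaluates functions and their derivatives at finitely many points, is decidable. We add formulas that bound a derivative of a one-argument function on a compact interval, where the interval and the bound may depend on unknown real numbers. For every finite set $I$ of orders of derivatives that may be bounded, we determine whether satisfiability remains decidable. With polynomial bounds, it does if and only if $\max I-\min I\le 2$. With constant bounds, it does if and only if $\max I-\min I\le2$ or $\max I\le3$. Undecidability already occurs with one function variable and strict bounds.

## 1 Introduction

Specifications of real functions usually combine values at a few points with limits that hold in between. A moving part, for example, has to pass through given states while its position, velocity and acceleration stay in given ranges.

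Ratschan [10] introduced a first-order language for smooth real functions. He showed that its quantifier-free fragment with polynomial arithmetic is decidable, and that with scalar quantifiers one can still detect robust satisfiability. The first result rests on the fact that finite data can always be interpolated. The second rests on norms that bound derivatives on compact sets. We ask what happens if such bounds become part of the formula: *which derivatives may be bounded on intervals without losing decidability?*

We answer this for functions of one argument, compact intervals, and bounds that are constants or polynomials.

- We reduce the cases that turn out to be decidable to two-point interpolation problems with strict bounds (Section 4).
- We prove decidability for polynomial bounds on any three consecutive derivatives (Section 5).
- We prove decidability for constant bounds on a function and its first three derivatives (Section 6).
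- We prove that all other cases are undecidable (Section 7).

So constant limits on position, velocity, acceleration and jerk lead to a decidable theory, while constant limits on velocity and the fourth derivative alone do not. We make no claim about efficiency.

Section 2 describes related work, and Section 3 states the main theorem. After the proofs, Section 8 discusses consequences and Section 9 concludes.

## 2 Related Work

The closest decision procedures come from a line of work started by Cantone, Ferro, Omodeo and Schwartz [5]. Buriola, Cantone, Cincotti, Omodeo and Spartà [3] decide a theory of $C^1$ functions with interval bounds on first derivatives. In [4] they adapt the method to languages about $C^n$ functions and raise the $C^\infty$ case. As far as we know, the interpolation step that their method needs is available only for $n\le2$. Their languages also compare different functions on intervals, which ours does not. Our negative results apply to every language that contains ours, also over $C^n$ functions.

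Individual interpolation problems with bounds have been studied for a long time; Jiang and Luli [6] give a recent sharp result on monotone interpolation with bounded curvature. Berscheid and Kröger [1] compute time-optimal jerk-limited motions without limits on position. Wang et al. [13] analyze time-optimal motions with limits on all derivatives. These works do not address satisfiability of formulas with unknown, coupled parameters.

Our undecidability proofs use two known kinds of extremal functions. The first are the Euler splines of Kolmogorov's inequality [7]. Exponential Euler splines, and the idea of proving extremality by integrating against a decaying spline, are due to Schoenberg [12]. The second are self-similar optimal controls with infinitely many switches, found for third-order state constraints by Robbins [11]. Wang et al. [13] determine such a control for symmetric limits, with contraction ratio about $0.166$. One of our constructions deforms it so that the ratio varies. Replacing the integers by approximate integers in Hilbert's tenth problem [8] follows Richardson [9].

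## 3 Formal Syntax and Semantics

We use the language of [10] with function variables of one argument. These range over $C^\infty(\mathbb R)$, and scalar variables range over $\mathbb R$. We write $X^{(j)}(t)$ for $\mathit{app}(\partial_1^jX,t)$. Quantifier-free formulas are built from rational constants, $+$, $\times$, comparisons, and such evaluations, which may be nested and of any order.

**Definition 1.** A *bound of order $j$* is a formula
$$\forall t\in[a,b]\;.\;X^{(j)}(t)\bowtie p ,$$
where $\bowtie$ is one of $<,\le,\ge,>$, the endpoints $a,b$ are scalar variables, and $p$ is a rational polynomial in $t$ and other scalar variables. The bound is *constant* if $t$ does not occur in $p$.

For a finite nonempty set $I\subseteq\mathbb N_0$, let $\mathcal P_I$ consist of the Boolean combinations of quantifier-free formulas and bounds with orders in $I$. Let $\mathcal C_I$ be the subclass in which all bounds are constant.

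For example,
$$X(0)=0\wedge X'(0)=v\wedge 0<v<T\wedge[\forall t\in[0,T]\,.\,X(t)\le1]\wedge[\forall t\in[0,T]\,.\,X''(t)\ge-1]$$
belongs to $\mathcal C_{\{0,2\}}$. It says that one can brake in front of a wall, and it is satisfiable exactly for $0<v\le\sqrt2$.

**Theorem 1.**

1. Satisfiability for $\mathcal P_I$ is decidable if and only if $\max I-\min I\le2$.
2. Satisfiability for $\mathcal C_I$ is decidable if and only if $\max I-\min I\le 2$ or $\max I\le3$.

In the undecidable cases, it suffices to consider one function variable and conjunctions of a quantifier-free formula with strict bounds.

We use Tarski's decision procedure for real closed fields and basic facts on semialgebraic sets [2]. The letters $c$ and $C$ denote positive constants.

## 4 Reduction to Two-Point Problems

For $v=\sqrt2$, the example forces $X$ to be a parabola on $[0,v]$, after which $X$ has some freedom. We will show that such forced parts can be confined to the ends of an interval.

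A *corridor* consists of an interval $[a,b]$ with $a<b$, a finite set $S$ of orders with maximum $n$, and polynomials $l_j,u_j$ of degree at most $d$ for $j\in S$. These are the *walls* of order $j$. A *trajectory* is a function $X\in W^{n,\infty}[a,b]$ with $l_j\le X^{(j)}\le u_j$ for $j\in S$, almost everywhere for $j=n$. Trajectories form a convex set.

A trajectory has a *margin* if it remains one when all walls move inwards by some $\varepsilon>0$. A smooth trajectory is *strict* at $t$ if it touches no wall at $t$. Two functions *match* if their derivatives of order less than $n$ agree at both ends. A part of a trajectory can be replaced by any matching trajectory.

A *two-point problem* is a corridor together with values for these derivatives at both ends. It is *passable* if a trajectory with a margin takes these values. A corridor has *type A* if $S=\{n-2,n-1,n\}$, and *type B* if $S=\{0,1,2,3\}$ and $d=0$.

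**Theorem 2.** From a formula in $\mathcal P_I$ with $\max I-\min I\le2$, one can compute an equisatisfiable finite disjunction of formulas
$$\Theta\wedge \mathrm{Pass}(D_1)\wedge\dots\wedge\mathrm{Pass}(D_k).\tag{1}$$
Here $\Theta$ is a formula of real closed fields, each $D_i$ is a tuple of scalar variables describing a two-point problem of type A, and $\mathrm{Pass}$ expresses passability. The same holds for $\mathcal C_I$ with $\max I\le3$ and type B.

We need three lemmas. The first holds for every corridor with $n\ge1$.

**Lemma 1.** A trajectory with a margin can be approximated in $C^{n-1}$ by matching smooth trajectories that are strict everywhere. One may prescribe their germs at the ends, provided these germs match and are strict.

*Proof.* Approximate the $n$-th derivative in $L^1$ by smooth functions that have the required germs and keep a fixed positive distance from $l_n$ and $u_n$. Integrate $n$ times from $a$. The result is close to the trajectory in $C^{n-1}$. Remove the error at $b$ by adding a $C^n$-small function that vanishes near $a$ and is a polynomial of degree less than $n$ near $b$. ∎

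Call a corridor *regular* if, for all walls $v,w$ of orders $i\le j$, the polynomial $v^{(j-i)}-w$ is identically zero or has no zero in $(a,b)$. Every corridor splits into regular ones, whose number is computably bounded in $n$ and $d$. For the next two lemmas, fix $N\ge n+d$.

**Lemma 2.** Let $X$ be a smooth trajectory of a regular corridor of type A or B. Then either $X$ is a polynomial of degree at most $N$, or there are $a\le s<s'\le b$ and a smooth trajectory that

- has the same derivatives of all orders as $X$ at $a$ and $b$,
- is strict on $(s,s')$, and
- is a polynomial of degree at most $N$ on each of $[a,s]$ and $[s',b]$.

*Proof.* Let $G\subseteq(a,b)$ be the open set where $X$ is strict. Consider an interval of positive length disjoint from $G$. Each of its subintervals is covered by finitely many closed contact sets, one of which has interior. So $X^{(N+1)}$ vanishes on a dense subset. Hence $X$ is a polynomial of degree at most $N$ on this interval, and some derivative of $X$ coincides with a wall there.

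If $G$ is empty, we are done. Otherwise regularity gives $l_j<u_j$ on $(a,b)$. Put $s=\inf G$ and $s'=\sup G$. Let $K$ be a component of $(s,s')\setminus G$; it is compact.

We claim that some polynomial $h$ *points inwards* on $K$. By this we mean that $h^{(j)}>0$ where $X^{(j)}=l_j$, and $h^{(j)}<0$ where $X^{(j)}=u_j$. This is clear if $K$ is a point. Otherwise let $j$ be the least order for which $X^{(j)}$ coincides with a wall on $K$.

By regularity, a wall of order at least $j$ is touched everywhere or nowhere on $K$. Choose $h^{(n)},\dots,h^{(j)}$ with the required signs by successive integration. For a wall $v$ of order $i<j$, every contact on $K$ is tangential. Moreover, $(X^{(i)}-v)^{(j-i)}$ vanishes on $K$ either identically or nowhere. The minimality of $j$ therefore gives the following.

- Walls of order $j-1$ are not touched.
- Each wall of order $j-2$ is touched at most once. Adding an affine function to $h^{(j-2)}$ fixes the signs.
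- For type B and $j=3$, the walls of order $0$ are touched at most twice, since $X$ has degree at most $3$ on $K$. One contact is handled by adding a constant to $h$. Two contacts are the local minimum and maximum of a cubic. A contact of order $1$ can then only occur at their midpoint $t_0$, with the upper wall if $X'(t_0)>0$ and the lower wall otherwise. In this case take $h=X'(t_0)(t_0-t)+\gamma t^3$, with a small $\gamma$ of suitable sign.

This proves the claim. The polynomial $h$ also points inwards near $K$, and $G$ has points arbitrarily close to $K$ on both sides. Choose a cutoff $\chi$, supported near $K$ and equal to $1$ around $K$, with $\chi'$ supported in $G$. For small $\varepsilon>0$, the function $X+\varepsilon\chi h$ is a trajectory that is strict around $K$.

Countably many of these neighborhoods cover $(s,s')\setminus G$. Take a convex combination of $X$ and the corresponding trajectories, with positive weights decreasing fast enough for convergence in $C^\infty$. It has the required properties. ∎

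**Lemma 3.** Let $X$ be a smooth trajectory on $[s,r]$ that is strict on $(s,r]$, and let $q$ be its Taylor polynomial of degree $N$ at $s$. Let $h$ be $(t-s)^{N+1}$ or $e^{-1/(t-s)}$. For a suitable sign $\sigma$, there is a smooth trajectory, strict on $(s,r]$, that equals $q+\sigma h$ near $s$ and $X$ near $r$.

*Proof.* Let $s=0$. Call a wall $w$ of order $j$ *degenerate* if $w=q^{(j)}$. For any other wall, $q^{(j)}-w$ is a nonzero polynomial of degree at most $N-j$. So $|q^{(j)}-w|\ge ct^{N-j}$ for small $t>0$, and $q^{(j)}$ lies on the same side of $w$ as $X^{(j)}$.

Let $m$ be the largest order of a degenerate wall, and let $\sigma$ be the sign of $(X-q)^{(m)}$ on $(0,r]$. If no wall is degenerate, put $m=0$ and $\sigma=1$. By integration, every degenerate wall requires the sign $\sigma$ of the corresponding derivative of $X-q$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ near $0$, and zero on $[1,\infty)$. For small $\theta>0$, define $f$ by
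$$f^{(m)}(t)=\chi(t/\theta)\,\sigma h^{(m)}(t)+(1-\chi(t/\theta))\,(X-q)^{(m)}(t),$$
with the lower derivatives vanishing at $0$. Then $q+f$ strictly respects all degenerate walls. Also $f^{(j)}=O(t^{N+1-j})$ for $j\le n$, uniformly in $\theta$. Hence $q+f$ is strict on an interval $(0,r_1]$ independent of $\theta$, with $r_1<r$.

For $t\ge\theta$, the difference $q+f-X$ is a polynomial of degree less than $m$ that tends to zero with $\theta$. Cut it off inside $[r_1/2,r_1]$, where $X$ has a margin. ∎

*Proof of Theorem 2.* Pass to disjunctive normal form. Replace negated bounds by evaluations at fresh points. Replace strict bounds by weak ones, using a fresh positive variable as the margin. Name all arguments of evaluations by scalar variables, and call these and all interval endpoints *nodes*.

On an interval containing all nodes, add upper and lower bounds by fresh constants, for all orders of the intended type. This does not affect satisfiability. Distinguish the possible orderings of the nodes, and treat bounds on one-point intervals as evaluations. Insert boundedly many further nodes so that, between consecutive nodes, the tightest bounds on each function variable form a regular corridor. All of this is expressible over the reals.

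Let $N\ge n+d$ exceed all orders of evaluation. Introduce scalar variables for the derivatives up to order $N$ at the nodes. Consider consecutive nodes $a<b$, and let $q,\tilde q$ be the polynomials of degree at most $N$ given by these variables at $a$ and $b$. We require that either $q=\tilde q$ is a trajectory, or there are $a\le s<r<r'<s'\le b$ and signs such that

- $q$ respects the walls on $[a,s]$, and $q\pm(t-s)^{N+1}$ does so strictly on $(s,r]$;
- $\tilde q$ respects the walls on $[s',b]$, and $\tilde q\pm(s'-t)^{N+1}$ does so strictly on $[r',s')$;
- the two-point problem on $[r,r']$, with end values from these two polynomials of degree $N+1$, is passable.

This is necessary by Lemma 2 and by Lemma 3 applied at $s$ and, in reversed time, at $s'$.

Conversely, suppose the requirement holds. Lemma 3 with the flat choice of $h$, followed by Lemma 1, gives a smooth trajectory with the prescribed derivatives at $a$ and $b$ whose derivatives of order above $N$ vanish there. These trajectories join smoothly at the nodes, and extend by polynomials beyond the outermost nodes. ∎

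## 5 Three Consecutive Orders

A function that touches a wall from one side shares its value and its slope with the wall. If at most two higher derivatives are bounded, this determines enough of the function to let it slide along the wall. The next lemma exploits this. A *spline* will be a piecewise polynomial of degree at most $n+d$.

**Lemma 4.** There is a computable function $B(n,d)$ with the following property. If $S\subseteq\{n-2,n-1,n\}$, then for every trajectory $X$ there are matching trajectories $X^-\le X\le X^+$ that are splines with at most $B(n,d)$ pieces.

*Proof.* We use induction on $n$. For $n=0$, take the walls; the inequalities then hold almost everywhere. Let $n\ge1$ and $B'=B(n-1,d)$. By symmetry, it suffices to construct $X^+$. We will use that a $W^{n,\infty}$-bounded set of splines with boundedly many pieces has $C^{n-1}$-limit points of the same kind.

*First suppose $0\notin S$.* Let $\mathcal K$ be the compact set of spline trajectories $W$ with at most $2B'$ pieces that match $X$, except possibly for the value $W(b)$. Let $A^\pm$ be the set of $r\in[a,b]$ for which some $W\in\mathcal K$ satisfies the following:

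- $W-X$ is nondecreasing on $[a,r]$ and nonincreasing on $[r,b]$;
- $\pm(W-X)(b)\ge0$.

Both sets are closed. They cover $[a,b]$: by induction, take a majorant of $X'$ on $[a,r]$ and a minorant on $[r,b]$, and integrate. Also $b\in A^+$ and $a\in A^-$. So some $r$ lies in both sets. A convex combination of its two witnesses matches $X$, lies above $X$, and has at most $4B'$ pieces.

*Now suppose $0\in S$, so $n\le2$.* After splitting, we may assume that the corridor is regular. Among the matching trajectories above $X$, choose $W$ with the largest integral. Let $F=\{t\in(a,b):W(t)=u_0(t)\}$.

On a compact interval in $(a,b)\setminus F$, apply the first case to $W$, ignoring the walls of order $0$. A small step from $W$ towards the resulting majorant respects all walls. By maximality, the majorant equals $W$. So $W$ has at most $4B'$ pieces on each component of $(a,b)\setminus F$.

It remains to show that $F$ is connected. If $u_0$ violates a wall of positive order, then by regularity it does so throughout $(a,b)$. For order $1$, the nonnegative function $u_0-W$ is then strictly monotone, so $F$ is empty. For order $2$, the function $u_0'-W'$ is strictly monotone and vanishes on $F$, so $F$ has at most one point.

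Otherwise $u_0$ is a trajectory, and it matches $W$ between any two points of $F$. By maximality, $W=u_0$ between them. So $W$ has at most $8B'+1$ pieces. ∎

Apply the lemma with the walls moved inwards. A problem of type A is then passable if and only if it is passed, with a margin, by a spline with $B(n,d)$ pieces. This is a formula of real closed fields, so Theorem 2 gives:

**Corollary 1.** If $\max I-\min I\le2$, then satisfiability for $\mathcal P_I$, and hence for $\mathcal C_I$, is decidable.

## 6 Constant Bounds up to Order Three

With bounds on both $X$ and $X'''$, Lemma 4 no longer applies, and a trajectory may have to swing from wall to wall many times. We will show that many swings take a long time, whereas one can come to rest in a time logarithmic in the margin. A semialgebraic condition cannot tie a long time to an exponentially small margin. This will give:

**Theorem 3.** If $\max I\le3$, then satisfiability for $\mathcal C_I$ is decidable.

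All corridors in this section have type B, and we also use their walls on unbounded intervals. Time reversal and $X\mapsto-X$ preserve the type.

**Lemma 5.** Let $X$ be a trajectory whose derivative vanishes at $t_-<t_0<t_+$. Then the part of $X$ before $t_0$ can be continued as a trajectory for all $t\ge t_0$. Likewise, the part after $t_0$ can be continued for all $t\le t_0$.

*Proof.* By symmetry, we continue forwards and assume $k:=X''(t_0)\ge0$. By Rolle's theorem, $l_j\le0\le u_j$ for $j=1,2,3$. If $k=0$, continue by a constant.

Otherwise let $t_\pm$ be the zeros of $X'$ nearest to $t_0$. Since $X''$ takes negative values on both sides of $t_0$, we have $l_2<0$ and $l_3<0<u_3$. Put $k'=\min(k,-l_2)$. Consider three velocity profiles, each running from one zero to the next.

- $H_1$ is positive, starts at $t_0$, and has slope $\max(k+l_3(t-t_0),l_2)$. It ends with slope $-k'$.
- $H_2$ is the negative parabolic arc with second derivative $u_3$ and end slopes $-k',k'$.
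- $H_3$ is the positive parabolic arc with second derivative $l_3$ and end slopes $k',-k'$.

When started at $t_0$, both $H_1$ and $H_3$ lie between $0$ and $X'$. So does $H_2$ when placed to end at $t_0$. Hence all three respect the walls of positive order and have area at most $u_0-X(t_0)$. Insert a constant piece at the peak of each to make its area exactly this number. The velocity $H_1,H_2,H_3,H_2,H_3,\dots$ gives a trajectory that oscillates between $X(t_0)$ and $u_0$. ∎

Suppose $l_j<0<u_j$ for $j=1,2,3$. An affine change of $X$ and a rescaling of time then *normalize* the corridor: the walls of order $0$ become $\pm1$, and the smallest absolute value of the other six walls becomes $1$. This change is semialgebraic in the walls. For a normalized corridor $\Gamma$, let $\theta\Gamma$ be obtained by multiplying all walls by $\theta$.

**Lemma 6.** For each normalized corridor there is a sign $\sigma$ such that $\sigma X'(t)\le3$ for all trajectories on $[t-1,t+1]$. Moreover, every trajectory on an interval of length $6$ has a point where $|X'|\le3$ and $|X''|\le10$.

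*Proof.* By symmetry, $X^{(j)}\le1$ for some $j\in\{1,2,3\}$. The case $j=1$ is immediate. For $j=2$, use $X(t+1)-X(t)\le X'(t)+\frac12$. For $j=3$, use $X(t+1)-X(t-1)\le2X'(t)+\frac13$.

For the second claim, the mean value theorem gives a point $t_0$, within distance $1$ of the center of the interval, with $|X'(t_0)|\le1$. The maximum of $\sigma X'(t)-5(t-t_0)^2$ over $|t-t_0|\le1$ is attained at an interior point, and this point has the required property. ∎

Let $R_B$ be the semialgebraic set of two-point problems that are passed, with a margin, by a spline with at most $B$ pieces.

**Lemma 7.** There are an integer $C_0$ and a semialgebraic set $Q$, defined over $\mathbb Q$, of triples $(D,\varepsilon,L)$ with $0<\varepsilon\le\frac12$, such that:

1. If $D$ is passable, then $D\in R_{C_0}$, or there is $(D,\varepsilon,L)\in Q$ with $D\in R_{C_0(L+1)}$.
2. If $(D,\varepsilon,L)\in Q$ and $L\ge C_0(1+\log(1/\varepsilon))$, then $D$ is passable.

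*Proof.* Let $B_0=B(3,0)$. We put $(D,\varepsilon,L)$ into $Q$ if the corridor of $D$ normalizes to some $\Gamma$ and, in normalized units, the following hold.

- On an initial part of $[a,b]$ there is a spline trajectory of $(1-\varepsilon)\Gamma$ with at most $3B_0$ pieces and the prescribed values at $a$. Its derivative vanishes at three points, the middle one being $r$.
- The same holds on a final part, with the prescribed values at $b$ and middle point $r'$.
- $L=r'-r\ge0$.

*Part 1.* By Lemma 1 and polynomial approximation, $D$ is passed by a polynomial $X$, which we may assume nonconstant. Let $z_1<\dots<z_p$ be the zeros of $X'$ in $(a,b)$.

On an interval where $X$ is monotone, add the sign of $X'$ to the walls of order $1$ and apply Lemma 4 with $S=\{1,2,3\}$. The resulting spline is monotone with the same end values, so it also respects the walls of order $0$. This works in any corridor that contains $X$, so margins are preserved. If $p\le3$, we get $D\in R_{4B_0}$.

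Let $p\ge4$. By Rolle's theorem and the margin, the corridor can be normalized, and $X$ is a trajectory of $(1-\varepsilon)\Gamma$ for some $\varepsilon\in(0,\frac12]$. We now work in this smaller corridor. The replacement just described shows $(D,\varepsilon,L)\in Q$, with $r=z_2$ and $r'=z_{p-1}$. It remains to replace $X$ on $[r,r']$ by $O(L+1)$ pieces.

By Lemma 5, this part of $X$ extends to a trajectory on $\mathbb R$. So by Lemma 6, the function $3t-\sigma X$ is nondecreasing. Split $[r,r']$ into $O(L+1)$ intervals on each of which $4t-\sigma X$ increases by at most $1/20$.

Let $W$ be any trajectory that matches $X$ on one such interval $[s,s']$. It also extends to $\mathbb R$, so $3t-\sigma W$ is nondecreasing. It follows that $|W-X(s)|\le3/20$ on $[s,s']$. The walls of order $0$ are at least $1$ apart. Hence one of them, say the upper one, is touched by no matching trajectory.

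Take the majorant $X^+$ from Lemma 4 for $S=\{1,2,3\}$. It respects the lower wall. If it crossed the upper wall, some convex combination of $X$ and $X^+$ would be a matching trajectory that touches this wall. So $X^+$ is a trajectory, and it has at most $B_0$ pieces.

*Part 2.* Use Lemma 5 to continue the initial spline from $r$ to an infinite trajectory $Z$ of $(1-\varepsilon)\Gamma$. Lemma 6 gives times $t_1\in[r,r+6]$ and $t_{i+1}\in[t_i+1,t_i+7]$ at which $|Z|,|Z'|,|Z''|\le10$.

By Hermite interpolation, there is a polynomial $h_i$ that agrees with $Z$ to order $2$ at $t_i$ and vanishes to order $2$ at $t_i+1$. Its derivatives of orders $0,\dots,3$ on $[t_i,t_i+1]$ are bounded by an absolute constant $C$.

Start with $\theta=1$. Suppose that we follow $\theta Z$ at time $t_i$, and put $\omega=1-\theta(1-\varepsilon)$ and $\mu=\min(\theta,\omega/(2C))$. On $[t_i,t_i+1]$ follow
$$(\theta-\mu)Z+\mu h_i,$$
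and afterwards follow $(\theta-\mu)Z$. This stays in $(1-\omega/2)\Gamma$, because all walls of $\Gamma$ have absolute value at least $1$.

Each step either reaches $\theta=0$ or multiplies $\omega$ by at least $1+1/(4C)$. Since $\varepsilon\le\omega\le1$, we reach the zero function within time $O(1+\log(1/\varepsilon))$. Do the same backwards from $r'$, and join the two parts by the zero function. ∎

*Proof of Theorem 3.* By Theorem 2, it suffices to decide a formula $\Phi$ of the form (1). Let $\Phi_m^-$ result from replacing each $\mathrm{Pass}(D)$ by $D\in R_m$. Let $\Phi_m^+$ result from replacing it by
$$D\in R_{C_0(m+1)}\ \vee\ \exists\varepsilon\,\exists L\ge m\;.\;(D,\varepsilon,L)\in Q .$$
Both are formulas of real closed fields. The algorithm is:

> For $m=1,2,\dots$: if $\Phi_m^-$ is satisfiable, return "satisfiable"; if $\Phi_m^+$ is unsatisfiable, return "unsatisfiable".

By Part 1 of Lemma 7, its answers are correct, and it terminates if $\Phi$ is satisfiable. It remains to show that $\Phi$ is satisfiable if every $\Phi_m^+$ has a solution $x_m$.

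Pass to a subsequence on which each index $i$ is of one of two kinds. Either $D_i(x_m)$ stays in a fixed $R_B$, or it eventually leaves every $R_B$. In the second case it has witnesses $(D_i(x_m),\varepsilon,L)\in Q$ with $L\to\infty$. These come either directly from $\Phi_m^+$ or, if the problem is passable, from Part 1.

If no index is of the second kind, we are done. Otherwise consider the semialgebraic set defined by $\Theta$, by $D_i\in R_B$ for the first kind, and by $(D_i,\varepsilon_i,L_i)\in Q$ for the second kind. On this set $\min_iL_i$ is unbounded. So
$$M\mapsto\sup\{\min_i\varepsilon_i:\ \min_iL_i\ge M\}$$
is a positive semialgebraic function. It therefore exceeds $M^{-C}$ for some $C$ and all large $M$ [2, Section 2.6]. For large $M$, we obtain a point at which Part 2 applies to all indices of the second kind. This point satisfies $\Phi$. ∎

## 7 Undecidable Cases

Every smooth function is a derivative of a smooth function, so undecidability survives adding the same number to all orders. Hence the following theorem completes the proof of Theorem 1.

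**Theorem 4.** Satisfiability is undecidable for $\mathcal C_{\{0,g\}}$ with $g\ge4$, for $\mathcal C_{\{1,4\}}$, and for $\mathcal P_{\{0,3\}}$. This holds for conjunctions of a quantifier-free formula and strict bounds on one function variable.

In each class we construct an *integer test*. This is a formula $\mathrm{Int}(x,\eta)$ of the stated form, with auxiliary variables, that has two properties:

- It is satisfiable whenever $x$ is a positive integer and $\eta>0$ is small enough.
- It implies $x\ge1$, $0<\eta<\frac12$ and $\operatorname{dist}(x,\mathbb Z)<\eta$.

This suffices. Given an integer polynomial $p$, compute a polynomial $\Lambda(x)$ that bounds $\sum_i|\partial_ip|$ on the cube of radius $1$ around $x$. Consider
$$p(x)=0\ \wedge\ \eta\Lambda(x)<1\ \wedge\ \bigwedge_i\mathrm{Int}(x_i,\eta).$$
If this holds, then $|p|<1$ at the nearest integer point, so $p$ vanishes there. Thus the formula is satisfiable if and only if $p$ has a zero in positive integers, which is undecidable [8]. Each test constrains its function on compact intervals only. After translating these intervals to be disjoint, one function variable serves all tests.

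Both constructions use integration by parts. Let $\psi$ be piecewise polynomial of class $C^{g-2}$, let $\nu$ be the measure $(-1)^{g-1}\psi^{(g)}$, and let $D\in W^{g,\infty}$. Then
$$[\psi,D]:=\sum_{i=0}^{g-1}(-1)^i\psi^{(i)}D^{(g-1-i)}\qquad\text{satisfies}\qquad d[\psi,D]=\psi D^{(g)}\,dt+D\,d\nu.\tag{2}$$
We take right limits at the knots. We will apply (2) to the difference of an extremal function $E$ and the unknown function, with $\psi$ chosen so that the terms on the right have a known sign.

### 7.1 Orders at Distance at Least Four

For $\lambda\in[-1,0)$, define the exponential Euler splines
$$\varphi_{0,\lambda}(t)=\lambda^{\lfloor t\rfloor},\qquad\varphi_{m+1,\lambda}(t)=\int_t^{t+1}\varphi_{m,\lambda}.$$
They satisfy $\varphi_{m,\lambda}(t+1)=\lambda\varphi_{m,\lambda}(t)$ and $\varphi_{m+1,\lambda}'=-(1-\lambda)\varphi_{m,\lambda}$.

**Lemma 8.** There are continuous functions $\sigma_m(\lambda)$, with $\sigma_0=0$ and $\sigma_m<\sigma_{m+1}<\sigma_m+1$, such that $\varphi_{m,\lambda}$ has sign $(-1)^k$ on $(k-\sigma_m,\,k+1-\sigma_m)$ for all $k\in\mathbb Z$. For $m\ge1$ its zeros are simple. Moreover, $\sigma_m(-1)=m/2$, and $\sigma_m(\lambda)\to0$ as $\lambda\to0$.

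*Proof.* By induction, $\varphi_{m+1,\lambda}$ goes from a negative to a positive value on $[-\sigma_m-1,-\sigma_m]$, with positive derivative inside. Its zero there defines $-\sigma_{m+1}$ and depends continuously on $\lambda$. For $\lambda=-1$, this zero is the midpoint by symmetry.

For the limit, fix $t\in(0,1)$. As $\lambda\to0$, the value $\varphi_{m,\lambda}(t)$ tends to the positive volume of $\{s\in[0,1]^m:t+\sum s_i<1\}$. By induction, $\sigma_m<\sigma_{m-1}+1<2-t$ for small $|\lambda|$. The sign pattern then forces $\sigma_m<1-t$. ∎

Fix $g\ge4$, and put $\sigma=(g-3)/2$ and $e_k=\sigma+k$. Let $E=(-2)^{-g}\varphi_{g,-1}$ be the Euler spline and $M=\max|E|$. By Lemma 8,

- $E^{(g)}=(-1)^k$ on $(k,k+1)$, and
- $|E|=M$ exactly at the points $e_k$, with $E(e_k)=(-1)^kM$.

Since $0<\sigma<(g-1)/2$, there is $\lambda\in(-1,0)$ with $\sigma_{g-1}(\lambda)=\sigma$. It is algebraic, being a root of $\varphi_{g-1,\lambda}(-\sigma)=0$. Put $\psi(t)=\varphi_{g-1,\lambda}(t-\sigma)$. Then $\psi$ has the sign of $E^{(g)}$, and
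$$|\psi(t)|\ge c|\lambda|^t\operatorname{dist}(t,\mathbb Z).$$
The measure $\nu$ consists of point masses of sign $(-1)^k$ at the points $e_k$.

For a small rational constant $\eta_0$, let $\mathrm{Int}(x,\eta)$ state that $x\ge1$, $0<\eta<\eta_0$, $T=2x+1/\eta$, and
$$|X|<M\ \text{ and }\ |X^{(g)}|<1\ \text{ on }[0,T],\qquad[\psi,E-X](0)>0,$$
$$X^{(g-1)}(2x+1)-X^{(g-1)}(2x)>1-\eta/2 .$$
The condition at $0$ is a linear inequality in derivatives of $X$ at $0$. Its algebraic coefficients can be defined by auxiliary variables.

*The test accepts only approximate integers.* For $D=E-X$, both terms on the right of (2) are nonnegative. The two bounds and Taylor's formula bound the intermediate derivatives of $X$ at $T$ by a constant. Hence
$$\int_0^T|\psi|\,|E^{(g)}-X^{(g)}|\le[\psi,D](T)\le C|\lambda|^T.\tag{3}$$
Suppose $\operatorname{dist}(x,\mathbb Z)\ge\eta$. Then $[2x,2x+1]$ contains an interval of length $\eta$ on which $E^{(g)}=-1$. Let $J$ be its middle half. The last condition of the test gives $\int_J(1-X^{(g)})<\eta/2$, and so $\int_J(X^{(g)}+1)>\eta/2$. Thus the left side of (3) is at least $c\eta^2|\lambda|^{2x}$. This yields $c\eta^2\le C|\lambda|^{1/\eta}$, which is false if $\eta_0$ is small enough.

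*The test accepts positive integers.* Since $\sigma_g(\lambda)>\sigma\ge\frac12$, there is $\mu\in(\lambda,0)$ with $\sigma_g(\mu)=\sigma-\frac14$. Put $D(t)=\varphi_{g,\mu}(1-t)$. Then $(-1)^kD^{(g)}$ is a positive constant on $(k,k+1)$, and $(-1)^kD(e_k)>0$.

By (2), we have $[\psi,D](1)>[\psi,D](0)$. On the other hand, $[\psi,D](1)=(\lambda/\mu)[\psi,D](0)$ with $\lambda/\mu>1$. So $[\psi,D](0)>0$.

For small $\varepsilon>0$, the function $E-\varepsilon D$ therefore satisfies both bounds on $[0,T]$ with a margin, and it satisfies the condition at $0$. If $x$ is an integer, it also satisfies the last condition, whose left side equals $1$ for $E$. Lemma 1 makes it smooth.

### 7.2 Orders at Distance Three

For $g=3$, the shift $\sigma$ above would be zero, and no suitable $\lambda$ exists. We use self-similar functions in place of periodic ones, and treat two settings together.

- In *setting P*, the unknown is $Y=X$, with the bound $|Y|<Mt^3$.
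- In *setting C*, the unknown is $Y=X'$, with the bound $Y>0$. Here integrals of $Y$ are differences of values of $X$.

Together with constant bounds on $Y'''$, these settings belong to $\mathcal P_{\{0,3\}}$ and $\mathcal C_{\{1,4\}}$, respectively.

**Lemma 9.** In each setting there is a compact interval $R\subset(0,1)$ of positive length with rational endpoints and the following property. For $\rho\in R$, there are numbers $\alpha<0<\beta$, $\zeta\ge0$ and $0<z<z'<z/\rho$ with $\rho z'<1$, and piecewise polynomial functions $E\in C^2(0,\infty)$ and $\psi\in C^1(0,\infty)$, such that:

1. $E(\rho t)=\rho^3E(t)$. On the intervals $(\rho^kz,\rho^kz')$, $k\in\mathbb Z$, we have $E'''=\beta$ and $\psi>0$. Between them, $E'''=\alpha$ and $\psi<0$.
2. On $(0,1]$, the functions $\psi,\psi',\psi''$ are $O(t)$, and $|\psi(t)|\ge ct^4\operatorname{dist}(t,\psi^{-1}(0))$.
3. The measure $\psi'''$ is $\zeta\,dt$ plus point masses $\nu_k$ at points $e_k$.
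4. In setting P, we have $\zeta=0$, $|E|\le Mt^3$ for some $M>0$, and $E(e_k)=\operatorname{sgn}(\nu_k)Me_k^3$. In setting C, we have $E\ge0$, $E(e_k)=0$ and $\nu_k<0$.

The estimates are uniform in $\rho$. The numbers, and the pieces of $E$ and $\psi$ in one period, are continuous semialgebraic functions of $\rho$, defined over $\mathbb Q$.

*Proof. Setting P.* Let $q$ be near $\frac12$, and put $\rho=q^2$ and $a_i=q^i/(1+q^i)$. Define
$$E(t)=t^3-6a_1t^2+6a_2t-2a_3\ \text{ on }[q,1],\qquad E(qt)=-q^3E(t).$$
At $q$, the right piece minus the left piece is $2(t-q)^3$, so $E$ is $C^2$. We take $(z,z')=(q,1)$ and $\beta=-\alpha=6$.

The derivative of $E/t^3$ on $[q,1]$ has the sign of $a_1t^2-2a_2t+a_3$. For $q=\frac12$, the roots are $(9\pm\sqrt6)/15$, and only the larger root $e$ lies in $[q,1]$. So $E/t^3$ has its unique minimum at $e$, and it takes opposite values at $q$ and $1$. With $M=-E(e)/e^3$, we get $|E|\le Mt^3$ and equality at $e_k=eq^k$, where $E$ has sign $(-1)^{k+1}$.

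Put $\kappa=q^2(1-e)^2/(e-q)^2$, and define
$$\psi(t)=\frac{t^2}{1+\kappa}-\frac{2eqt}{1+\kappa q}+\frac{e^2q^2}{1+\kappa q^2}\ \text{ on }[eq,e],\qquad\psi(qt)=-\kappa q^2\psi(t).$$
At $eq$, the right piece minus the left piece is $(t-eq)^2$. So $\psi$ is $C^1$, and $\nu_k$ has sign $(-1)^{k+1}$.

After clearing denominators, $\psi(q)=0$ is a quadratic equation in $\kappa$ whose roots have product $(1-e)^2/(q(e-q)^2)$. By the equation for $e$, one root is $q^{-3}$. Hence the other root is our $\kappa$, and $\psi(q)=0$.

For $q=\frac12$, we have $\kappa=10-4\sqrt6$, so $q^3<\kappa<q$. The second zero of the displayed quadratic is then $\frac13<eq$. These strict inequalities persist near $q=\frac12$. They give the signs in 1 and, by self-similarity, the estimates in 2.

*Setting C.* Let $\rho$ be near $\frac16$, and let $z_1<z_2$ be the roots of
$$t^2-\frac{1+\rho^2}{1+\rho}\,t+\rho .$$
At $\rho=\frac16$ they are $(37\pm\sqrt{193})/84$, so $\rho<z_1<z_2<1$. Put
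$$a=\frac{6\rho}{1+4\rho+\rho^2},\qquad\gamma=\frac{(1-\rho)(1+\rho)^2}{(1+4\rho+\rho^2)(z_2-z_1)}.$$
Near $\rho=\frac16$ we have $\gamma>1$. On $[\rho,1]$, define
$$E(t)=a\rho(t-\rho)^2+(t-\rho)^3-\gamma(t-z_1)_+^3+\gamma(t-z_2)_+^3 .$$
Comparing coefficients shows that $E(t)=a(t-1)^2+(t-1)^3$ on $[z_2,1]$. So the extension by $E(\rho t)=\rho^3E(t)$ is $C^2$ and vanishes at $e_k=\rho^k$. We take $\beta=6$, $\alpha=6-6\gamma$ and $(z,z')=(z_2,z_1/\rho)$.

The function $E$ has double zeros at $\rho$ and $1$ and is positive next to them. If $E\le0$ somewhere in between, then $E'$ would take the signs $+,-,+,-$ in this order. Then $E'''$ would change sign at least three times in $(\rho,1)$, whereas it does so twice. Hence $E\ge0$.

Finally, define
$$\psi(t)=(t-z_1)(t-z_2)\Big(t-\frac{\rho}{1+\rho}\Big)\ \text{ on }[\rho,1],\qquad\psi(\rho t)=\rho^3\psi(t).$$
At $\rho$, the right piece minus the left piece is $-\frac{1-\rho^3}{1+\rho}(t-\rho)^2$. So $\psi$ is $C^1$, with $\zeta=6$ and $\nu_k<0$. The signs and estimates follow from the product form. ∎

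We first use these functions to recognize powers of $\rho$. Let $\mathrm{Pow}(\rho,y,\eta)$ state that $\rho\in R$, $0<y\le\rho$, $0<\eta<\eta_1$, $\delta=\eta^3y^6$, and that

- on $[\delta,1]$, the bound of the setting holds and $\alpha<Y'''<\beta$;
- $|Y|,|Y'|,|Y''|<1$ at $\delta$;
- $[\psi,E-Y](1)-\zeta\big(\int_0^1E-\int_\delta^1Y\big)<\delta$;
- $Y''(z'y)-Y''(zy)>(\beta-\eta^2)(z'-z)y$.

Here $\eta_1$ is a small rational constant. All coefficients are semialgebraic in $\rho$, including $\int_0^1E=(1-\rho^4)^{-1}\int_\rho^1E$.

**Lemma 10.** If $\eta_1$ is small enough, then $\mathrm{Pow}(\rho,y,\eta)$ implies $|y/\rho^k-1|<\eta$ for some integer $k\ge1$. Conversely, it is satisfiable for all $\rho\in R$, $0<\eta<\eta_1$ and $y=\rho^k$ with $k\ge1$.

*Proof.* Put $D=E-Y$. By Lemma 9, we have $\psi D'''\ge0$ and $\nu_kD(e_k)\ge0$ on $[\delta,1]$. Moreover, $[\psi,D](\delta)$ and $\int_0^\delta E$ are $O(\delta)$. So (2) and the third condition give
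$$\int_\delta^1|\psi|\,|E'''-Y'''|\le C\delta.\tag{4}$$

Suppose $|y/\rho^k-1|\ge\eta$ for all integers $k$. On a logarithmic scale, $[zy,z'y]$ has the same length as the intervals where $E'''=\beta$, and it is displaced from each of them by at least $c\eta$. So it contains an interval of length $c\eta y$ on which $E'''=\alpha$.

Let $J$ be the middle half of this interval. On $J$ we have $|\psi|\ge c\eta y^5$. The fourth condition gives
$$\int_J(Y'''-\alpha)\ge(\beta-\alpha)|J|-\eta^2(z'-z)y\ge c\eta y .$$
So the left side of (4) is at least $c\eta^2y^6$, a contradiction for small $\eta_1$. Since $y\le\rho$, the exponent $k$ obtained is at least $1$.

Conversely, let $y=\rho^k$. Take $(1-\varepsilon)E$ in setting P, and $(1-\varepsilon)E+\varepsilon$ in setting C. This function satisfies the bounds with a margin. The other conditions are open in $C^2[\delta,1]$ and hold for $E$, so they hold for small $\varepsilon$. Now apply Lemma 1. ∎

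It remains to recover the exponent, which we do by varying the ratio. Fix a rational $\rho_0$ in the interior of $R$ and a small rational $h_0>0$. Let $\mathrm{Int}(x,\eta)$ state that $x\ge1$, $0<\eta<\frac12$, $0<h<h_0\eta y^2/x$, and
$$\mathrm{Pow}(\rho_0,y,h^2)\ \wedge\ \mathrm{Pow}(\rho_0(1+h),y',h^2)\ \wedge\ |y'/y-1-xh|<\eta h/2 .$$
The two copies of $\mathrm{Pow}$ have separate auxiliary variables.

For a positive integer $x$, take $y=\rho_0^x$ and $y'=(\rho_0(1+h))^x$ with $h$ small. This satisfies the test.

Conversely, suppose the test holds. Then $|y'/y-1|<2h_0$. Lemma 10 gives exponents $k$ for $y$ and $m$ for $y'$, and both are $O(1/y)$. Hence $mh=O(h_0)$, and
$$y'/y=\rho_0^{\,m-k}\big(1+mh+O(h^2/y^2)\big).$$
For small $h_0$, this forces $m=k$. It then gives $|x-m|\le\eta/2+O(h/y^2)<\eta$.

So we have an integer test in both settings. This proves Theorem 4 and, with Corollary 1 and Theorem 3, also Theorem 1. ∎

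## 8 Discussion

In the formulas of Section 7, the function variable occurs only in strict inequalities on compact sets. Whenever such a formula is satisfiable, it is therefore semantically robustly satisfiable in the sense of [10], for a $C^k$ supremum norm on a large enough interval. So the search for polynomial solutions in [10] terminates on exactly the satisfiable ones.

By Theorem 4, no procedure can complement this search by detecting all unsatisfiable instances. Nor is there a computable bound on the degree of a polynomial solution, because the existence of a solution of given degree is decidable.

The proofs that the integer tests accept only approximate integers use no derivative above the highest bounded order. So Theorem 4 remains true if function variables range over $C^n$, for any $n$ at least this order.

Undecidability relies on unknown parameters that are coupled by polynomial constraints. We do not claim that passability of a single, numerically given two-point problem is undecidable. On the positive side, our procedures do not cover unbounded intervals, comparisons of different functions on intervals, or functions of several arguments. We also have no complexity bound for the algorithm of Section 6.

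## 9 Conclusion

We have classified the sets of derivatives of one-argument smooth functions that can be bounded on compact intervals without losing decidability. Three consecutive orders are always possible. Four are possible only if they start at order zero and the bounds are constant. In all other cases, suitable bounds force a function to oscillate regularly enough to encode the integers.
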